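\documentclass[12pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{textcomp}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\capra}{\text{\textcent}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}

\title{The Cost of Hidden Convexity\\ for Submodular Functions of the Support}
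\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Chancelier and De Lara showed that a nondecreasing function of the support agrees, on the unit sphere of a suitable source norm on~$\RR^d$, with a convex function built from $2^d$ latent vectors. We ask how well this hidden convex function can be computed when the set function is submodular, and which source norm one should choose. For the $\ell_p$-norm, $1<p<\infty$, the best approximation ratio attainable from polynomially many values of the set function has order exactly $d^{1/(p+1)}$, hence $d^{1/3}$ in the Euclidean case. It is attained by an explicit convex function that has one latent vector and is still exact on the sphere. We also determine the ratio for larger numbers of queries, up to exponential ones. We then construct a one-parameter family of source norms for which hidden convexity holds and the hidden convex function has an exact formula with $2d^2$ variables. Up to bounded distortion, these are the only symmetric source norms that allow a bounded ratio with polynomially many queries.
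\end{abstract}

{\bf Key words}: function of the support, Capra conjugacy, hidden convexity, submodular function, convex envelope, query complexity, symmetric norm.

\section{Introduction}

A set function $F$ on the subsets of $V=\{1,\dots,d\}$ gives each vector $x\in\RR^d$ the cost $F(\supp x)$. Chancelier and De Lara \cite{CDL} analyzed these \emph{functions of the support mapping} (FSM) by means of the Capra conjugacy, which depends on a source norm. If this norm and its dual are orthant-strictly monotonic, then every nondecreasing finite-valued FSM is equal, on the unit sphere, to a convex function~$\cL^F$. Their examples of such norms are the $\ell_p$-norms with $1<p<\infty$. Their formula for $\cL^F$ has one latent vector for each subset of~$V$. In their conclusion, they observe that this prevents a direct implementation, and they suggest looking for approximations.

The function $\cL^F$ is the convex envelope of the FSM on the unit ball. On the cube, and for submodular~$F$, this envelope is easy to compute: it is given by the Lov\'asz extension \cite{Bach}. But it is not exact on the boundary of the cube. This leads to our question. \emph{How much of the tractability of submodular functions survives when the cube is replaced by a ball for which hidden convexity holds?}

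The closest earlier results are the following. When the $\ell_p$-norm is a penalty rather than a constraint, the convex envelopes of $F(\supp x)+\norm{x}_p^p$ and of its homogeneous version reduce to the Lov\'asz extension, and are tractable \cite{OB,EBC}. With a Euclidean constraint, G\'omez and Xie \cite{GX}, relying on \cite{AA}, proved the NP-hardness of a problem that amounts to the exact evaluation of the Capra conjugate for additive~$F$; they also studied its perspective relaxation. For any source norm, replacing $F$ by the approximation of Goemans, Harvey, Iwata and Mirrokni \cite{GHIM} gives $\cL^F$ within a factor $O(\sqrt d\log d)$ from polynomially many values of~$F$. Svitkina and Fleischer \cite{SF} showed that ratios of order $\sqrt{d/\log d}$ are unavoidable for several constrained submodular problems. We know of no earlier lower bound on the ratio for~$\cL^F$ on $\ell_p$-balls. We find that the exponent is below~$1/2$ for every $p>1$, and that a better choice of source norm removes the loss altogether.

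Here is the plan. In Sect.~\ref{sec:main}, we set up the problem and state our main result: for $\ell_p$, the optimal ratio has order $d^{1/(p+1)}$. In Sect.~\ref{sec:lp}, we prove the matching upper and lower bounds. In Sect.~\ref{sec:symmetric}, we construct source norms for which $\cL^F$ has a small exact formulation, and we show that they essentially exhaust the tractable symmetric norms. Concluding comments are in Sect.~\ref{sec:conclusion}. Appendix~\ref{app:gravity} adapts the center of gravity method to relative errors, and Appendix~\ref{app:hidden} contains the indistinguishability argument behind the lower bounds.

\section{Approximating the hidden convex function of a submodular FSM}
\label{sec:main}

In \S\ref{ss:submodular}, we fix notation and recall the Lov\'asz extension. In \S\ref{ss:hidden}, we give background on hidden convexity and define the model of computation. In \S\ref{ss:statement}, we state the main theorem.

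\subsection{Submodular functions of the support mapping}
\label{ss:submodular}

Throughout, $d\ge2$. For $K\subset V$, the vector $x_K$ is obtained from $x$ by setting to zero the entries outside~$K$, and $\one_K$ is the indicator vector of~$K$, with $\one=\one_V$. Absolute values, maxima and inequalities between vectors are entrywise. Random vectors take finitely many values.

Let $\cF$ be the class of nondecreasing functions $F:2^V\to\RR_+$, with $F(\emptyset)=0$, that are \emph{submodular}: $F(J\cup K)+F(J\cap K)\le F(J)+F(K)$. We write $F(i)$ for $F(\{i\})$. The \emph{Lov\'asz extension} of $F\in\cF$ is
\[
f(z)=\int_0^\infty F(\{i : z_i\ge t\})\,dt,\qquad z\in\RR_+^d .
\]
It is continuous, nondecreasing, positively homogeneous and convex, and $f(\one_K)=F(K)$. Its value and a subgradient at any point are obtained from $d$ values of~$F$ \cite{Lovasz}. In particular,
\begin{equation}
\label{eq:sandwich}
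\max_i F(i)z_i\le f(z)\le\sum_i F(i)z_i .
\end{equation}
The nonempty level sets $L_l$ of $z$ provide weights $\lambda_l>0$ such that
\begin{equation}
\label{eq:levels}
z=\sum_l\lambda_l\one_{L_l},\qquad f(z)=\sum_l\lambda_lF(L_l).
\end{equation}

\subsection{Hidden convexity and query algorithms}
\label{ss:hidden}

\paragraph{The hidden convex function.}
We consider a \emph{source norm} $\norm{\cdot}$, with dual norm $\norm{\cdot}_\star$, unit ball~$\BB$ and unit sphere~$\Sph$. It is always \emph{symmetric}, that is, invariant under permutations and sign changes of the entries. Hence it is nondecreasing in~$|x|$. Such a norm is \emph{orthant-strictly monotonic} when $0\le x\le x'$ and $x\ne x'$ imply $\norm{x}<\norm{x'}$.

The Capra coupling is $\capra(x,y)=\scal{x}{y}/\norm{x}$, with $\capra(0,y)=0$. By \cite[Proposition~10]{CDL}, the Capra conjugate of the FSM is
\begin{equation}
\label{eq:conjugate}
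(F\circ\supp)^{\capra}(y)=\sup_x\big[\capra(x,y)-F(\supp x)\big]=\max_{K\subset V}\big[\norm{y_K}_\star-F(K)\big].
\end{equation}
The \emph{hidden convex function} $\cL^F$, written $\cL_0^F$ in \cite{CDL}, is the Fenchel conjugate of~\eqref{eq:conjugate}. If $\norm{\cdot}$ and $\norm{\cdot}_\star$ are orthant-strictly monotonic, then $\cL^F=F\circ\supp$ on~$\Sph$ \cite[\S4.1]{CDL}.

As $F$ is nondecreasing, \eqref{eq:conjugate} is also the Fenchel conjugate of the restriction of $F\circ\supp$ to~$\BB$. This restriction is bounded and lower semicontinuous (lsc) on a compact set. Therefore $\cL^F$ is the largest convex function below it:
\begin{equation}
\label{eq:envelope}
\cL^F(x)=\min\big\{\EE F(\supp U) : U\in\BB,\ \EE U=x\big\},\qquad x\in\BB,
\end{equation}
and $\cL^F=+\infty$ outside~$\BB$. Multiplying each entry of $U$ by a constant in $[-1,1]$ shows that
\begin{equation}
\label{eq:dominate}
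U\in\BB\ \text{ and }\ |x|\le\EE U\implies\cL^F(x)\le\EE F(\supp U).
\end{equation}

\paragraph{The tangent at the origin.}
The lower bounds on FSM in \cite[\S4.3]{CDL} involve
\begin{equation}
\label{eq:Omega}
\Omega^F(x)=\inf\Big\{\sum_{K\subset V}F(K)\norm{v^K} : \supp v^K\subset K,\ \sum_Kv^K=x\Big\}.
\end{equation}
We have
\begin{equation}
\label{eq:tangent}
\Omega^F\le\cL^F,\qquad\text{with equality at $x$ whenever }\norm{\one_{\{1\}}}\,\norm{x}_1\le1 .
\end{equation}
The inequality holds because $\Omega^F$ is convex and is below $F\circ\supp$ on~$\BB$. For the equality, replace each $v_i^K$ in \eqref{eq:Omega} by $x_i|v_i^K|/\sum_J|v_i^J|$, with $0/0=0$. This increases no modulus and yields $\sum_K\norm{v^K}\le\norm{\one_{\{1\}}}\,\norm{x}_1\le1$. Then take $U=v^K/\norm{v^K}$ with probability $\norm{v^K}$, and $U=0$ with the remaining probability.

\paragraph{Query algorithms.}
We use the value oracle model, as in \cite{GHIM,SF}.

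\begin{definition}
An \emph{algorithm for $\cL$ with $Q$ queries and ratio $\rho\ge1$} knows the source norm, receives $x\in\BB$, and asks for at most $Q$ values of an unknown $F\in\cF$. It may be adaptive and randomized. For all $x$ and~$F$, its output must belong to $[\cL^F(x),\rho\cL^F(x)]$ with probability at least~$2/3$. Algorithms for $\Omega$ are defined in the same way.
\end{definition}

Only queries are counted. By \eqref{eq:tangent} and homogeneity, an algorithm for $\cL$ gives one for~$\Omega$ with the same $Q$ and~$\rho$.

\subsection{The optimal ratio for $\ell_p$ source norms}
\label{ss:statement}

Let $1<p<\infty$ and $1/p+1/q=1$. The \emph{perspective function} $\pi(t,s)=|t|^ps^{1-p}$, completed by $\pi(0,0)=0$ and $\pi(t,0)=+\infty$ for $t\ne0$, is convex and lsc on $\RR\times\RR_+$. We set
\begin{equation}
\label{eq:M}
\cM^F(x)=\min_{\substack{z\in[0,1]^d\\ \sum_i\pi(x_i,z_i)\le1}}\ \max\Big\{f(z),\ \sum_iF(i)\,\pi(x_i,z_i)\Big\},
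\end{equation}
with $\min\emptyset=+\infty$. The constraint is the perspective relaxation considered in \cite{GX} for $p=2$, and the pairing of $f$ with $\pi$ comes from \cite{OB,EBC}. The second term of the maximum is the additional ingredient.

\begin{theorem}
\label{th:main}
Let the source norm be the $\ell_p$-norm, $1<p<\infty$. There are constants $c_p,C_p>0$, depending only on~$p$, such that the following holds for all integers $1\le m\le d$.
\begin{itemize}
\item[$(i)$] For $F\in\cF$, the function $\cM^F$ is proper convex lsc, is equal to $F\circ\supp$ on~$\Sph$, and satisfies
\[
\cM^F\le\cL^F\le C_p\,d^{1/(p+1)}\cM^F .
\]
It can be evaluated within a factor~$2$ with $O(d^2\log d)$ queries.
\item[$(ii)$] There is a deterministic algorithm for $\cL$ with $(ed/m)^m+O(d^2\log d)$ queries and ratio $C_p(d/m)^{1/(p+1)}$.
\item[$(iii)$] Every algorithm for $\cL$ with at most $(ed/m)^{3m}$ queries has ratio at least $c_p(d/m)^{1/(p+1)}$.
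\end{itemize}
\end{theorem}

Taking $m$ constant, we see that the best ratio with polynomially many queries has order $d^{1/(p+1)}$, with no logarithmic factor. The exponent tends to~$0$ as $p\to\infty$, in agreement with the case of the cube. It tends to~$1/2$ as $p\to1$, although for $p=1$ the envelope on~$\BB$ is simply $\sum_iF(i)|x_i|$.

We give the proof in \S\ref{ss:proof}, once the necessary bounds have been established.

\section{Upper and lower bounds for $\ell_p$ source norms}
\label{sec:lp}

We compare $\cL^F$ with $\cM^F$ in \S\ref{ss:one}, and with formulations using latent vectors of small support in \S\ref{ss:small}. The lower bound is in \S\ref{ss:lower}, and Theorem~\ref{th:main} is deduced in \S\ref{ss:proof}. In this section, the source norm is $\norm{\cdot}_p$, and
\[
\beta=(5p\,2^p)^{1/(p-1)},\qquad\text{so that }\beta>1\text{ and }(\beta/2)^p=5p\beta .
\]

\subsection{A formulation with one latent vector}
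\label{ss:one}

\begin{proposition}
\label{pr:one}
For $F\in\cF$, the function $\cM^F$ is convex lsc with domain~$\BB$, is equal to $F\circ\supp$ on~$\Sph$, and satisfies $\cM^F\le\cL^F\le10\beta\,d^{1/(p+1)}\cM^F$.
\end{proposition}

\begin{proof}
$\bullet$ The pairs $(x,z)$ that are feasible in \eqref{eq:M} form a compact convex set, on which the objective is finite, convex and lsc. Hence the minimum is attained, and $\cM^F$ is convex lsc. Since $\pi(x_i,z_i)\ge|x_i|^p$, feasibility implies $x\in\BB$. For $x\in\BB$ with support~$K$, the choice $z=\one_K$ is feasible and has value~$F(K)$. So $\cM^F\le F\circ\supp$ on~$\BB$, and therefore $\cM^F\le\cL^F$. For $x\in\Sph$, the constraint forces $z_i=1$ on~$K$, whence $\cM^F(x)=F(K)$.

\smallskip\noindent
$\bullet$ The last inequality rests on Lemma~\ref{le:rounding} below. Let $z$ be optimal at $x\in\BB$, and put
\[
w_i=|x_i|/z_i\quad(w_i=0\text{ if }z_i=0),\qquad r=d^{1/(p+1)},\qquad H=\{i: w_i^p>1/r\}.
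\]
Decompose $z_{V\setminus H}=\sum_l\lambda_l\one_{L_l}$ as in \eqref{eq:levels}. We apply the lemma to the family made of the pairs $(z_i,w_{\{i\}})$, $i\in H$, and of the pairs $(\lambda_l,w_{L_l})$. Its weighted sum is~$|x|$. It satisfies \eqref{eq:relaxed} because $z\le\one$ and $\sum_iz_iw_i^p=\sum_i\pi(x_i,z_i)\le1$. For $i\in H$ we have $\max\{1,w_i\}\le rw_i^p$, while $\norm{w_{L_l}}_p\le(d/r)^{1/p}=r$. Thus
\[
\cL^F(x)\le5\beta\Big(r\sum_{i\in H}F(i)z_iw_i^p+rf(z_{V\setminus H})\Big)\le10\beta r\,\cM^F(x).\qedhere
\]
\end{proof}

In \eqref{eq:envelope}, the weights add up to~$1$ and each vector lies in~$\BB$. The next lemma relaxes both requirements. It does so without shrinking~$x$, which matters because $\cL^F$ is not homogeneous. The proof uses sampling followed by alteration, a device familiar from packing problems \cite{BKNS}.

\begin{lemma}
\label{le:rounding}
Let $(\lambda_\alpha,u^\alpha)$ be a finite family in $\RR_+\times\RR_+^d$, with $K_\alpha=\supp u^\alpha$, such that
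\begin{equation}
\label{eq:relaxed}
\sum_\alpha\lambda_\alpha\one_{K_\alpha}\le\one,\qquad\sum_\alpha\lambda_\alpha\norm{u^\alpha}_p^p\le1 .
\end{equation}
If $F\in\cF$ and $|x|\le\sum_\alpha\lambda_\alpha u^\alpha$, then
\[
\cL^F(x)\le5\beta W,\qquad\text{where }W=\sum_\alpha\lambda_\alpha\max\{1,\norm{u^\alpha}_p\}F(K_\alpha).
\]
\end{lemma}

\begin{proof}
We construct a random vector as in \eqref{eq:dominate}, so we may suppose that $x=\sum_\alpha\lambda_\alpha u^\alpha$.

\smallskip\noindent
$\bullet$ First, we set aside the frequently used indices. Put
\[
n_\alpha=\max\{1,\norm{u^\alpha}_p\},\qquad\mu_\alpha=\lambda_\alpha n_\alpha,\qquad\zeta=\sum_\alpha\mu_\alpha\one_{K_\alpha},\qquad A=\Big\{i:\zeta_i>\frac1{4\beta}\Big\}.
\]
As $f$ is nondecreasing and sublinear,
\begin{equation}
\label{eq:FA}
F(A)\le4\beta f(\zeta)\le4\beta W .
\end{equation}
The vectors $v^\alpha=u^\alpha_{V\setminus A}/n_\alpha$ belong to~$\BB$, and $\sum_\alpha\mu_\alpha v^\alpha=x_{V\setminus A}$. By Jensen's inequality and the first condition in \eqref{eq:relaxed}, we have $x_i^p\le\sum_\alpha\lambda_\alpha(u_i^\alpha)^p$ for each~$i$. The second condition then gives
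\begin{equation}
\label{eq:slack}
\varepsilon:=\sum_\alpha\mu_\alpha\norm{v^\alpha}_p^p\le\sum_\alpha\lambda_\alpha\norm{u^\alpha_{V\setminus A}}_p^p\le1-\norm{x_A}_p^p .
\end{equation}

\smallskip\noindent
$\bullet$ Second, we treat the indices outside~$A$. Discard those $\alpha$ for which $v^\alpha=0$. Each remaining $K_\alpha$ contains an index $i\notin A$, so that $\beta\mu_\alpha\le\beta\zeta_i\le1/4$. Let $\xi_\alpha$ be independent Bernoulli variables with means $\beta\mu_\alpha$. Set
\[
Z=\sum_\alpha\xi_\alpha\norm{v^\alpha}_p^p,\qquad
Y=\begin{cases}\frac2\beta\max_\alpha\xi_\alpha v^\alpha&\text{if }Z\le5p\beta,\\ 0&\text{otherwise,}\end{cases}
\]
an empty maximum being~$0$. We have $\norm{Y}_p^p\le Z/(5p\beta)$ and $\EE Z=\beta\varepsilon\le\beta$. Hence
\begin{equation}
\label{eq:Y}
\norm{Y}_p\le1,\qquad\EE\norm{Y}_p^p\le\varepsilon/p .
\end{equation}
Fix $i\notin A$. For each $\alpha$ with $i\in K_\alpha$, let $E_\alpha$ be the event that
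\[
\xi_\alpha=1,\qquad\sum_{\alpha'\ne\alpha,\ i\in K_{\alpha'}}\xi_{\alpha'}=0,\qquad\sum_{\alpha'\ne\alpha}\xi_{\alpha'}\norm{v^{\alpha'}}_p^p\le4\beta .
\]
The last two conditions are independent of~$\xi_\alpha$, and each fails with probability at most~$1/4$ by Markov's inequality. So $\PP(E_\alpha)\ge\beta\mu_\alpha/2$. On~$E_\alpha$ we have $Z\le4\beta+1\le5p\beta$, and thus $Y_i=2v_i^\alpha/\beta$. These events are disjoint, so $\EE Y_i\ge\sum_\alpha\mu_\alpha v_i^\alpha=x_i$.

\smallskip\noindent
$\bullet$ Third, we give the remaining room to the indices in~$A$. Let
\[
U=Y+\big(1-\norm{Y}_p^p\big)\frac{x_A}{\norm{x_A}_p},
\]
the last term being omitted if $x_A=0$. The two terms have disjoint supports, so $\norm{U}_p^p\le\norm{Y}_p^p+(1-\norm{Y}_p^p)^p\le1$. By \eqref{eq:Y} and \eqref{eq:slack},
\[
\EE\big(1-\norm{Y}_p^p\big)\ge1-\varepsilon/p\ge(1-\varepsilon)^{1/p}\ge\norm{x_A}_p .
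\]
Hence $\EE U\ge x$, and we conclude that
\begin{align*}
\cL^F(x)&\le\EE F(\supp U)\tag{by \eqref{eq:dominate}}\\
&\le F(A)+\sum_\alpha\beta\mu_\alpha F(K_\alpha)\tag{$F$ is nondecreasing and subadditive}\\
&\le5\beta W.\tag{by \eqref{eq:FA}}
\end{align*}
The lemma is proved.
\end{proof}

\subsection{Formulations with latent vectors of small support}
\label{ss:small}

We now keep, among the $2^d$ latent vectors of \cite{CDL}, those indexed by
\[
\cJ=\{J\subset V:1\le|J|\le m\},\qquad|\cJ|\le(ed/m)^m .
\]
Let $r=\lceil(d/m)^{1/(p+1)}\rceil$. We define $\cM_m^F(x)$ as the minimum of $\max\{f(\zeta),\tau\}$, where
\begin{equation}
\label{eq:zetatau}
\zeta=z+\sum_{J\in\cJ}\lambda_J\one_J,\qquad\tau=\frac1r\sum_{J\in\cJ}\lambda_JF(J),
\end{equation}
over all $z\in\RR^d_+$, $v\in\RR^d$, $\lambda_J\ge0$ and $v^J\in\RR^d$, with $\supp v^J\subset J$, such that
\begin{equation}
\label{eq:Mm}
\begin{gathered}
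x=v+\sum_Jv^J,\qquad|v|\le(rm)^{-1/p}z,\qquad\norm{v^J}_p\le\lambda_J,\qquad\zeta\le\one,\\
\sum_i\pi(v_i,z_i)+\sum_J\pi\big(\norm{v^J}_p,\lambda_J\big)\le1 .
\end{gathered}
\end{equation}

\begin{proposition}
\label{pr:small}
For $F\in\cF$, we have $\cM_m^F\le\cL^F\le10\beta r\,\cM_m^F$ on~$\BB$.
\end{proposition}

\begin{proof}
$\bullet$ The feasible set is compact, and the program is jointly convex in $x$ and the other variables. So $\cM_m^F$ is convex. Let $x\in\BB$ have support~$K$. The set $H=\{i:|x_i|^p>1/(rm)\}$ has fewer than $rm$ elements, hence splits into at most $r$ members of~$\cJ$. For these members take $\lambda_J=1$ and $v^J=x_J$, and for the others take zero. With $z=\one_{K\setminus H}$ and $v=x_{K\setminus H}$, the constraints \eqref{eq:Mm} hold, $\zeta=\one_K$ and $\tau\le F(K)$. Thus $\cM_m^F\le F\circ\supp$ on~$\BB$, and $\cM_m^F\le\cL^F$.

\smallskip\noindent
$\bullet$ Take a feasible point. Put $w_i=|v_i|/z_i$, with $0/0=0$, and decompose $z$ as in \eqref{eq:levels}. The pairs $(\lambda_l,w_{L_l})$, together with the pairs $(\lambda_J,|v^J|/\lambda_J)$ for $\lambda_J>0$, satisfy \eqref{eq:relaxed}, and their weighted sum dominates~$|x|$. Since $\norm{w}_p\le(d/(rm))^{1/p}\le r$, Lemma~\ref{le:rounding} gives
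\[
\cL^F(x)\le5\beta\big(rf(z)+r\tau\big)\le10\beta r\max\{f(\zeta),\tau\}.\qedhere
\]
\end{proof}

\subsection{A lower bound for all algorithms}
\label{ss:lower}

\begin{proposition}
\label{pr:lower}
There is $c_p>0$ such that, for $1\le m\le d$, every algorithm for $\cL$ with $Q\le(ed/m)^{3m}$ queries has ratio $\rho\ge c_p(d/m)^{1/(p+1)}$.
\end{proposition}

\begin{proof}
Let $n=d/m$. Since $\rho\ge1$, we may suppose that $n\ge3$. Set
\[
\gamma=\frac{p-1}{p+1},\qquad D=\frac{40p}\gamma,\qquad k=\lfloor mn^{1/(p+1)}\rfloor\ge\tfrac12mn^{1/(p+1)} .
\]
We apply Lemma~\ref{le:hidden} of Appendix~\ref{app:hidden}, with this~$k$ and with the following data, indexed by the integers $0\le j\le\log_2(d/k)$:
\[
t_j=2^{j+1}k,\qquad\mu_j=2^{-j/p},\qquad a_j=e^2\nu_j+Dm\,2^{j/(2p)},\qquad\text{where }\nu_j=\frac{2kt_j}d\le2^{j+2}mn^{-\gamma}.
\]
Thus $h(s)=\sum_j\mu_j\min\{s,t_j\}$, $F_0(K)=h(|K|)$ and $\bar x=k^{1/q}\one/d$.

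\smallskip\noindent
$\bullet$ We check that $\varepsilon_j\le(e\nu_j/a_j)^{a_j}\le n^{-10m}$. If $2^j\le n^{\gamma/2}$, then $a_j\ge Dm$ and $e\nu_j/a_j\le4en^{-\gamma/2}/D\le n^{-\gamma/2}$, which suffices. If $2^j>n^{\gamma/2}$, then $e\nu_j/a_j\le1/e$ and $a_j\ge Dmn^{\gamma/(4p)}\ge10m\ln n$, which also suffices. Now $Q\le n^{6m}$, $d=nm\le n^m$, and there are at most $d$ values of~$j$. Hence $Qd\sum_j\varepsilon_j\le n^{-2m}<1/3$, and the lemma applies.

\smallskip\noindent
$\bullet$ We bound the number $b$ of the lemma. Every index $j$ satisfies $2^{j/q}\le(d/k)^{1/q}\le2n^\gamma$. Therefore
\[
b\le\sum_j\mu_ja_j\le4e^2mn^{-\gamma}\sum_j2^{j/q}+Dm\sum_j2^{-j/(2p)}
\le m\Big(\frac{8e^2}{1-2^{-1/q}}+\frac D{1-2^{-1/(2p)}}\Big).
\]

\smallskip\noindent
$\bullet$ We show that $\cL^{F_0}(\bar x)\ge k$. The slope of $h$ is at least $2^{-j/p}$ on $(0,2^{j+1}k)$, so
\begin{equation}
\label{eq:slope}
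h'(s)\ge\min\{1,(k/s)^{1/p}\}\qquad\text{for almost all }s\in(0,d).
\end{equation}
The concave function $g(s)=k+qk\big((s/k)^{1/q}-1\big)$ satisfies $g(k)=k$ and $g'(s)=(k/s)^{1/p}$. Hence $g(s)\le s\le h(s)$ on $[0,k]$, and then $g\le h$ on $[k,d]$ by \eqref{eq:slope}. A vector $u\in\BB$ with $s$ nonzero entries has $\scal{\one}{u}\le s^{1/q}$. It follows that
\[
F_0(\supp u)\ge k+qk\big(k^{-1/q}\scal{\one}{u}-1\big),\qquad\forall u\in\BB .
\]
This affine minorant takes the value $k$ at~$\bar x$.

\smallskip
By the lemma, $\rho\ge k/b\ge c_pn^{1/(p+1)}$.
\end{proof}

\begin{remark}
One query is enough on~$\Sph$, yet the lower bound persists arbitrarily close to~$\Sph$. To see this, add an index~$0$ on which the set functions do not depend, and let $x^\eta=(1-\eta)\one_{\{0\}}+\eta\bar x$, with $0<\eta\le1$. By convexity, the functions $F_\cR$ of Appendix~\ref{app:hidden} satisfy $\cL^{F_\cR}(x^\eta)\le\eta b$. Take $y_0=qk/2$ and $y_i=q(k/2)^{1/p}$ for $i\in V$. Integrating \eqref{eq:slope} gives $\norm{y_K}_q-F_0(K)\le y_0$ for all~$K$. So, by \eqref{eq:conjugate},
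\[
\cL^{F_0}(x^\eta)\ge\scal{x^\eta}{y}-y_0=\tfrac12\eta qk(2^{1/q}-1)\ge\eta k/3 .
\]
The gap at $x^\eta$ is thus at least $k/(3b)$, whatever~$\eta$.
\end{remark}

\subsection{Proof of Theorem~\ref{th:main}}
\label{ss:proof}

\begin{proof}
We take $C_p=40\beta$. By \eqref{eq:sandwich}, the functions
\[
g(\zeta,\tau)=\max\{f(\zeta),\tau\},\qquad\ell(\zeta,\tau)=\sum_iF(i)\zeta_i+\tau
\]
satisfy $\ell/(d+1)\le g\le\ell$ on $\RR_+^{d+1}$. After querying the singletons, Lemma~\ref{le:gravity} therefore gives the minimum of $g$ over any known nonempty compact convex subset of $\RR_+^{d+1}$, within a factor~$2$, with $O(d^2\log d)$ queries.

\smallskip\noindent
$\bullet\,(i)$ In view of Proposition~\ref{pr:one}, only the evaluation remains. We minimize $g$ over the pairs $(z,\tau)$ such that $z$ is feasible in \eqref{eq:M} and $\sum_iF(i)\pi(x_i,z_i)\le\tau\le\sum_iF(i)$.

\smallskip\noindent
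$\bullet\,(ii)$ We query $F$ on~$\cJ$. The pairs \eqref{eq:zetatau} allowed by \eqref{eq:Mm} then form a known compact convex set, so we obtain a number in $[\cM_m^F(x),2\cM_m^F(x)]$. By Proposition~\ref{pr:small}, its product with $10\beta r$ belongs to $[\cL^F(x),20\beta r\cL^F(x)]$, and $r\le2(d/m)^{1/(p+1)}$.

\smallskip\noindent
$\bullet\,(iii)$ This is Proposition~\ref{pr:lower}.
\end{proof}

\section{Exact variational formulations and the choice of the source norm}
\label{sec:symmetric}

Theorem~\ref{th:main} might suggest that hidden convexity always makes the convex envelope intractable. In \S\ref{ss:family}, we show that it does not. In \S\ref{ss:classification}, we show that the difficulty of computing $\Omega^F$, for any symmetric source norm, is governed by its distance to the family of \S\ref{ss:family}.

\subsection{A family of tractable source norms}
\label{ss:family}

\begin{definition}
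For $\theta>0$, we denote by $\norm{\cdot}_{[\theta]}$ the symmetric norm whose dual norm is
\[
N_\theta(y)=\sum_{i=1}^d\sqrt{y_i^2+\theta^2\norm{y}_\infty^2}\,.
\]
\end{definition}

The unit ball of $\norm{\cdot}_{[\theta]}$ tends to the cube as $\theta\to0$ and, after rescaling, to the $\ell_1$-ball as $\theta\to\infty$. So this family has the same endpoints as the $\ell_p$ family. For $j\in V$, let $\mathcal{C}_j$ be the closed convex cone of pairs $(v,z)\in\RR^d\times\RR_+^d$ such that
\[
|v_i|\le z_i\le z_j\quad(i\ne j),\qquad
|v_j|\le\sqrt{1+\theta^2}\,z_j+\theta\sum_{i\ne j}\Big(z_j-z_i+\sqrt{z_i^2-v_i^2}\Big).
\]

\begin{theorem}
\label{th:family}
Let the source norm be $\norm{\cdot}_{[\theta]}$, with $\theta>0$.
\begin{itemize}
\item[$(i)$] This norm and its dual are orthant-strictly monotonic. Hence $\cL^F=F\circ\supp$ on~$\Sph$.
\item[$(ii)$] For $F\in\cF$ and $x\in\BB$,
\begin{equation}
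\label{eq:exact}
\cL^F(x)=\min\Big\{\sum_{j=1}^df(z^j) : (v^j,z^j)\in\mathcal{C}_j,\ \ \sum_{j=1}^dv^j=x,\ \ \sum_{j=1}^dz_j^j\le1\Big\}.
\end{equation}
\item[$(iii)$] For $0<\epsilon\le1$, there is a deterministic algorithm for $\cL$ with $O(d^4\log(d/\epsilon))$ queries and ratio $1+\epsilon$.
\end{itemize}
\end{theorem}

\begin{proof}
$\bullet\,(i)$ The claim is clear for~$N_\theta$. Let $0\le x\le x'$, with $x\ne0$ and $x_i<x_i'$. Choose $y\ge0$ with $N_\theta(y)=1$ and $\scal{x}{y}=\norm{x}_{[\theta]}$. If $y_i>0$, then $\norm{x'}_{[\theta]}\ge\scal{x'}{y}>\norm{x}_{[\theta]}$. If $y_i=0$, then for $0<t\le\norm{y}_\infty$,
\[
N_\theta(y+t\one_{\{i\}})\le1+\frac{t^2}{2\theta\norm{y}_\infty},\qquad\scal{x'}{y+t\one_{\{i\}}}\ge\norm{x}_{[\theta]}+tx_i' .
\]
Taking $t$ small, we get $\norm{x'}_{[\theta]}>\norm{x}_{[\theta]}$ again.

\smallskip\noindent
$\bullet\,(ii)$ For $j\in K\subset V$, let $B_{j,K}$ be the compact convex set of vectors $u$ such that
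\[
\supp u\subset K,\qquad|u_i|\le1\quad(i\ne j),\qquad|u_j|\le\sqrt{1+\theta^2}+\theta\sum_{i\in V\setminus\{j\}}\sqrt{1-u_i^2}\,.
\]
Equivalently, $(u,\one_K)\in\mathcal{C}_j$. Maximizing first in~$u_j$, and then in each other entry, we get
\begin{equation}
\label{eq:support}
\max_{u\in B_{j,K}}\scal{u}{y}=\sum_{i\in K}\sqrt{y_i^2+\theta^2y_j^2}+\theta(d-|K|)|y_j| .
\end{equation}
The maximum of \eqref{eq:support} over $j\in K$ is $N_\theta(y_K)$, which is the support function of $\{u\in\BB:\supp u\subset K\}$. So this last set is the convex hull of the sets $B_{j,K}$, $j\in K$.

The right hand side of \eqref{eq:exact} is convex in~$x$, vanishes at~$0$, and is at most $F(K)$ on each~$B_{j,K}$. It is therefore below $F\circ\supp$ on~$\BB$, hence below~$\cL^F$.

For the converse, first take $(v,z)\in\mathcal{C}_j$ with $z_j=1$. Let $K=\{i:z_i\ge T\}$, where $T$ is uniform on $(0,1]$. Then $j\in K$, $\PP(i\in K)=z_i$ and $\EE F(K)=f(z)$. For $i\ne j$, set $U_i=v_i/z_i$ if $i\in K$, and $U_i=0$ otherwise. We have
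\[
\EE U_i=v_i,\qquad\EE\sqrt{1-U_i^2}=1-z_i+\sqrt{z_i^2-v_i^2}\,.
\]
By the definition of~$\mathcal{C}_j$, there is thus a constant $\sigma\in[-1,1]$ such that
\[
U_j=\sigma\Big(\sqrt{1+\theta^2}+\theta\sum_{i\ne j}\sqrt{1-U_i^2}\Big)
\]
has mean~$v_j$. Now $U\in B_{j,K}\subset\BB$ and $\EE U=v$, so $\cL^F(v)\le f(z)$ by \eqref{eq:envelope}.

Finally, take any feasible point of \eqref{eq:exact}. If $z_j^j=0$, then $(v^j,z^j)=0$. So $x$ is a convex combination of $0$ and of the vectors $v^j/z_j^j$ with $z_j^j>0$, these having weights~$z_j^j$. Convexity of $\cL^F$ and homogeneity of $f$ give $\cL^F(x)\le\sum_jf(z^j)$.

\smallskip\noindent
$\bullet\,(iii)$ The tuples $(z^j)_j$ that are feasible in \eqref{eq:exact} form a known compact convex subset of~$\RR_+^{d^2}$. We apply Lemma~\ref{le:gravity} with $g=\sum_jf(z^j)$ and $\ell=\sum_{i,j}F(i)z_i^j$. A value and a subgradient of $g$ cost $d^2$ queries.
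\end{proof}

The mechanism is visible in \eqref{eq:support}, which is affine in~$\one_K$ once the index $j$ of a largest entry of $|y_K|$ is fixed. In particular, the Capra conjugate \eqref{eq:conjugate} is obtained exactly by $d$ submodular minimizations. Formula \eqref{eq:exact} merges the $d$ cases in the usual manner of disjunctive programming \cite{CS}.

\subsection{Upper and lower bounds for symmetric source norms}
\label{ss:classification}

Let the source norm be symmetric and \emph{normalized}, meaning that $\norm{\one_{\{1\}}}=1$. For $|K|=s$, put
\begin{equation}
\label{eq:phipsi}
\psi(s)=\norm{\one_K},\qquad\varphi(s)=\norm{\one_K}_\star .
\end{equation}
Both functions are nondecreasing. By averaging over the permutations of~$K$, the form $\scal{\cdot}{\one_K}$ attains its maximum on $\BB$ at a multiple of~$\one_K$. Hence $\varphi(s)\psi(s)=s$. We extend $\varphi$ to $[0,d]$ by linear interpolation, and $\psi$ to $[1,d]$ by $\psi(s)=s/\varphi(s)$. They remain nondecreasing. We define
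\[
\kappa=\varphi(\psi(d)).
\]

\begin{theorem}
\label{th:symmetric}
Let the source norm be symmetric and normalized.
\begin{itemize}
\item[$(i)$] With $\theta=\psi(d)/d$, we have $\norm{\cdot}\le2\psi(d)\norm{\cdot}_{[\theta]}\le2\sqrt2\,\kappa\norm{\cdot}$. There is a deterministic algorithm for $\Omega$ with $O(d^4\log d)$ queries and ratio~$3\kappa$.
\item[$(ii)$] Let $m\ge1$ and $\Lambda=(m+3)\ln d$, and suppose that $d\ge\Lambda^{12}$. Every algorithm for $\Omega$, or for~$\cL$, with at most $d^m$ queries has ratio
\[
\rho\ge\frac1{64}\max\Big\{\frac\kappa\Lambda,\ \sqrt{\frac\kappa m}\Big\}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
We write $P=\psi(d)$.

\smallskip\noindent
$\bullet\,(i)$ Since $\varphi$ and $\psi$ are nondecreasing, $\varphi(s)\le\kappa(1+s/P)$. Decomposing $|y|$ along its level sets gives $P\norm{y}_\star\le\kappa(P\norm{y}_\infty+\norm{y}_1)$. In the other direction, $\norm{y}_\infty\le\norm{y}_\star$ and $\norm{y}_1\le P\norm{y}_\star$. As $\theta d=P$, we also have $N_\theta(y)\le P\norm{y}_\infty+\norm{y}_1\le\sqrt2N_\theta(y)$. Altogether,
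\[
\tfrac12N_\theta(y)\le P\norm{y}_\star\le\sqrt2\,\kappa N_\theta(y),
\]
and the comparison of the norms follows by duality. By \eqref{eq:Omega}, the same comparison holds between the corresponding functions~$\Omega^F$. We conclude by \eqref{eq:tangent} and Theorem~\ref{th:family}, with $\epsilon=1/20$.

\smallskip\noindent
$\bullet\,(ii)$ It is enough to treat~$\Omega$. Let $h$ be the least concave majorant of $\varphi$ on $[0,d]$. It is nondecreasing and piecewise linear, with integer breakpoints. Since $\varphi(s)\le s$, we have $h(0)=0$ and $h(1)=1$. Thus
\[
h(s)=\sum_{t=1}^d\mu_t\min\{s,t\},\qquad\mu_t\ge0,\qquad\sum_t\mu_t=1 .
\]
For $s\ge1$, the affine function $t\mapsto\varphi(s)(1+t/s)$ majorizes~$\varphi$, so $h(s)\le2\varphi(s)$.

We use Lemma~\ref{le:hidden} twice with this~$h$. If $\supp v\subset K$, then $F_0(K)\norm{v}\ge\varphi(|K|)\norm{v}\ge\scal{\one}{v}$. Hence $\Omega^{F_0}(\bar x)\ge\scal{\one}{\bar x}=\varphi(k)$. As $d>3$, the lemma gives $\rho\ge\varphi(k)/b$ as soon as $\varepsilon_t\le d^{-m-3}$ for all~$t$. Note that $\varphi(\lfloor s\rfloor)\ge\varphi(s)/2$ for $s\ge1$.

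\smallskip\noindent
-- First, let $\lambda=\varphi(\Lambda)\in[1,\Lambda]$, so that $P\lambda\le\psi(d)\varphi(d)=d$. Take $k=\lfloor P\lambda\rfloor$ and $a_t=2e^2kt/d+\Lambda$. Then $\varepsilon_t\le e^{-\Lambda}=d^{-m-3}$, and
\[
b\le2e^2k\,h(d)/d+h(\Lambda)\le4e^2k/P+2\lambda\le32\lambda .
\]
Therefore
\begin{equation}
\label{eq:first}
64\rho\ge\varphi(P\lambda)/\lambda\ge\kappa/\lambda\ge\kappa/\Lambda .
\end{equation}

\smallskip\noindent
-- Second, let $n=d^{1/3}$ and $k=\lfloor\psi(n)\rfloor\le n$. For $t\le n$, take $a_t=3(m+3)$; then $2ekt/(da_t)\le d^{-1/3}$, so $\varepsilon_t\le d^{-m-3}$. For $t>n$, take $a_t=2k$, so $\varepsilon_t=0$. Since $\sum_{t>n}\mu_t\le h(n)/n\le2/\psi(n)$, we have $b\le3(m+3)+4\le16m$. Therefore
\begin{equation}
\label{eq:second}
64\rho\ge\varphi(\psi(n))/m .
\end{equation}

\smallskip\noindent
-- Third, we show that $(64\rho)^2\ge\kappa/m$, in three cases. If $\psi(n)\ge\Lambda$, then $\varphi(\psi(n))\ge\lambda$, and we multiply \eqref{eq:first} by \eqref{eq:second}. If $P\lambda\le n$, then
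\[
\frac{\varphi(P\lambda)}\lambda=\frac P{\psi(P\lambda)}\ge\frac P{\psi(n)},\qquad\frac{\varphi(\psi(n))}{\psi(n)}\ge\frac{\varphi(P)}P=\frac\kappa P,
\]
and we multiply them again. In the remaining case, $P>n/\Lambda$ and $\psi(n)<\Lambda$. As $n\ge\Lambda^4$,
\[
\kappa\ge\varphi(n/\Lambda)\ge\frac{n}{\Lambda\psi(n)}\ge\frac n{\Lambda^2}\ge\Lambda^2 ,
\]
so \eqref{eq:first} alone gives $64\rho\ge\sqrt\kappa$.
\end{proof}

So the optimal ratio for $\Omega$ with polynomially many queries is~$\kappa$, up to one logarithm. The bound $\sqrt{\kappa/m}$, which has no logarithm, yields an exact dichotomy. We say that two sequences of norms, one norm on each~$\RR^d$, are \emph{uniformly equivalent} if, after multiplying each norm by a positive scalar, their quotients are bounded above and below by positive constants independent of~$d$.

\begin{corollary}
\label{co:dichotomy}
For a sequence of normalized symmetric source norms, one on each~$\RR^d$, the following are equivalent.
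\begin{enumerate}
\item The numbers $\kappa$ are bounded.
\item The sequence is uniformly equivalent to $\norm{\cdot}_{[\theta_d]}$, for some $\theta_d>0$.
\item The sequence is uniformly equivalent to symmetric source norms for which $\cL$ has algorithms with bounded ratio and polynomially many queries.
\item There are algorithms for $\Omega$ with bounded ratio and polynomially many queries.
\end{enumerate}
\end{corollary}

\begin{proof}
Item~1 implies Item~2 by Theorem~\ref{th:symmetric}$(i)$, and Item~2 implies Item~3 by Theorem~\ref{th:family}. Item~3 implies Item~4 by \eqref{eq:Omega} and \eqref{eq:tangent}. Under Item~4, there is a fixed $m$ for which Theorem~\ref{th:symmetric}$(ii)$ gives $\kappa\le m(64\rho)^2$ for all large~$d$. This is Item~1.
\end{proof}

As an illustration, the $\ell_p$-norm has $\kappa=d^{1/(pq)}$, and $1/(pq)<1/(p+1)$. So the tangent $\Omega^F$ is strictly easier than $\cL^F$: in the Euclidean case, the exponents are $1/4$ and~$1/3$. There is no conflict with the tractability of the norms of \cite{OB}, whose weights in \eqref{eq:Omega} are $F(K)^{1/q}$ instead of~$F(K)$. An exponent of the same form as $1/(pq)$ occurs in the algorithm of Kawase and Miyauchi \cite{KM} for densest subgraphs with a convex size function, which combines small sets with a chain of sets, as we do in Sect.~\ref{sec:lp}.

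\section{Conclusion}
\label{sec:conclusion}

The hidden convexity theorem of \cite{CDL} holds for many source norms, and we have seen that they behave very differently once one wants to compute. For $\ell_p$ and submodular set functions, the optimal loss with polynomially many queries has order $d^{1/(p+1)}$, and the formula \eqref{eq:M}, with one latent vector, attains it. For $\norm{\cdot}_{[\theta]}$, the $2^d$ latent vectors can be replaced by $2d$ of them with no loss. Every tractable sequence of symmetric source norms is uniformly equivalent to a sequence in this family.

Our upper bounds come from explicit convex programs, but we have counted queries only and have not studied bit complexity. Our constant $C_p$ is unbounded as $p\to1$. For an arbitrary symmetric source norm, we have determined the optimal ratio for $\Omega$ up to a logarithm, and the corresponding problem for $\cL$ remains open.

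\appendix

\section{Convex minimization with a relative error}
\label{app:gravity}

We recall the guarantee of the center of gravity method \cite[Theorem~2.1]{Bubeck}. For a continuous convex function with values in $[-B,B]$ on a known convex body of~$\RR^n$, it finds a point whose value is within $2B(1-1/e)^{t/n}$ of the minimum, using $t$ values and $t$ subgradients.

\begin{lemma}
\label{le:gravity}
Let $n\ge2$, let $Z\subset\RR_+^n$ be a known nonempty compact convex set, and let $\ell$ be a known linear form. Let $g$ be continuous and convex, with $0\le\ell/n\le g\le\ell$ on~$\RR_+^n$, and put $g^*=\min_Zg$. For $0<\epsilon\le1$, a number in $[g^*,(1+\epsilon)g^*]$ can be found deterministically from $O(n\log(n/\epsilon))$ values and subgradients of~$g$.
\end{lemma}

\begin{proof}
Let $s=\min_Z\ell$, so that $s/n\le g^*\le s$. Every minimizer of $g$ on $Z$ lies in the known set $Z'=Z\cap\{\ell\le ns\}$, and $0\le g\le ns\le n^2g^*$ on~$Z'$. If $Z'$ is a point, one evaluation suffices. Otherwise, we run the center of gravity method in the affine hull of~$Z'$ until $2n^2(1-1/e)^{t/n}\le\epsilon$.
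\end{proof}

\section{Material on hidden partitions}
\label{app:hidden}

Hiding a random set or partition in a truncated rank function is the method of \cite{GHIM,SF}, and the last step below follows \cite[Lemma~2.1]{SF}. Here we superpose such functions at many scales, with a common partition and a separate capacity at each scale. The source norm is symmetric and normalized, and $\varphi,\psi$ are as in \eqref{eq:phipsi}. For $\ell_p$, we have $\varphi(k)=k^{1/q}$.

\begin{lemma}
\label{le:hidden}
Let $k\in\{1,\dots,d\}$. For $t$ in a finite set of positive integers, let $\mu_t\ge0$, not all zero, and $a_t>0$. Define
\[
h(s)=\sum_t\mu_t\min\{s,t\},\qquad F_0(K)=h(|K|),\qquad b=\sum_t\mu_t\min\{a_t,t\},\qquad\bar x=\frac{\varphi(k)}d\one .
\]
Put $\varepsilon_t=0$ if $a_t\ge2k$, and $\varepsilon_t=\big(2ekt/(da_t)\big)^{a_t}$ otherwise. If $Qd\sum_t\varepsilon_t<1/3$, then every algorithm for $\cL$ with $Q$ queries has ratio $\rho\ge\cL^{F_0}(\bar x)/b$. The same holds with $\Omega$ in place of~$\cL$.
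\end{lemma}

\begin{proof}
Fix a partition of $V$ into blocks with sizes in $[k,2k)$, and let $\cR$ be its image under a uniformly random permutation. Set
\[
F_\cR(K)=\sum_t\mu_t\min\Big\{t,\ \sum_{R\in\cR}\min\{a_t,|K\cap R|\}\Big\}.
\]
The class $\cF$ is stable under nonnegative combinations and under the minimum with a positive constant. So $F_0$ and $F_\cR$ belong to~$\cF$.

\smallskip\noindent
$\bullet$ We have $\bar x=\sum_R\lambda_R\one_R/\psi(|R|)$, with $\lambda_R=\varphi(k)|R|/(d\,\varphi(|R|))\le|R|/d$. These weights add up to at most~$1$, the vectors $\one_R/\psi(|R|)$ belong to~$\BB$, and $F_\cR(R)\le b$. Hence $\bar x\in\BB$ and
\begin{equation}
\label{eq:cheap}
\Omega^{F_\cR}(\bar x)\le\cL^{F_\cR}(\bar x)\le b .
\end{equation}

\smallskip\noindent
$\bullet$ Fix $K\subset V$ and, for each~$t$, a subset $K_t\subset K$ with $\min\{|K|,t\}$ elements. If no block contains more than $a_t$ elements of~$K_t$, then the inner sum in $F_\cR(K)$ lies between $|K_t|$ and~$|K|$. In that case, the terms of index~$t$ in $F_\cR(K)$ and in $F_0(K)$ are equal. If $a_t\ge2k$, this always happens. Otherwise, with $j=\lceil a_t\rceil$, a given block contains more than $a_t$ elements of $K_t$ with probability at most
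\[
\min\Big\{1,\binom tj\Big(\frac{2k}d\Big)^j\Big\}\le\min\Big\{1,\Big(\frac{2ekt}{da_t}\Big)^j\Big\}\le\varepsilon_t .
\]
There are at most $d$ blocks, so $\PP\big(F_\cR(K)\ne F_0(K)\big)\le d\sum_t\varepsilon_t$.

\smallskip\noindent
$\bullet$ Run the algorithm at $\bar x$ on $F_0$ and on~$F_\cR$, with the same random seed, independent of~$\cR$. The queries of the first run do not depend on~$\cR$. So the two runs differ with probability at most $Qd\sum_t\varepsilon_t<1/3$. Each run fails with probability at most~$1/3$. Hence, for some seed and some~$\cR$, both runs succeed and return the same number. By \eqref{eq:cheap}, we get $\cL^{F_0}(\bar x)\le\rho\cL^{F_\cR}(\bar x)\le\rho b$. The argument for $\Omega$ is identical.
\end{proof}

\end{document}
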